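# Mixing a Bounded Number of Mixed-Integer Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixing procedure of Günlük and Pochet produces cuts from any subset of a list of base inequalities, and their convex hull description uses subsets of every size. We ask how much is lost when at most $k$ base inequalities may be combined in one cut. We consider covering systems in which each of the $m$ base inequalities has its own non-negative integer variable. The loss is measured by the largest ratio of the optimal value to the bound, over all non-negative objectives.

For the mixing set (one continuous variable, equal capacities), we show that the worst ratio is exactly $w(k)/(w(k)-1)$. Here $w(k)$ is the expected number of uniform $[0,1]$ random variables needed for their sum to exceed $k$. The ratio equals $e/(e-1)$ for simple MIR inequalities and is about $1+1/(2k)$ for large $k$. No relaxation in the original variables with $o(m^{k+1})$ inequalities has a better worst case.

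We then allow arbitrary capacities, $d$ continuous variables with non-negative coefficients, and all cuts that are valid for $k$ of the rows. For $d=1$ the ratio is at most $1+1/k$. For each fixed $d\ge5$ the worst ratio exceeds one by $k^{-2/(d-1)}$, up to constants and a factor $\log^2k$. None of the upper bounds depends on $m$ or on the data.

**Keywords:** mixed integer programming, mixing inequalities, multi-row cuts, integrality gap.

## 1 Introduction.

A cut derived from many constraints can be stronger than a cut derived from few, but it tends to be denser and harder to find. It is therefore useful to know how quickly the bound improves as more constraints are combined.

The mixing procedure of Günlük and Pochet [15] is a natural setting for this question. It combines the mixed-integer rounding (MIR) inequalities of any number of "base" inequalities, and the resulting cuts describe the convex hull of the mixing set. These cuts appear in lot-sizing [21], in mixed vertex packing, where they are called star inequalities [1], and in chance-constrained programming [19]. The full family is well understood: it has a compact extended formulation [20], and in the binary case it is a family of polymatroid inequalities [16].

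Less is known about the subfamily with at most $k$ terms. Dash and Günlük [6] show that its members have MIR rank at most $k$, and Dey [7] gives a logarithmic lower bound on the rank. These results do not compare the bounds that the cuts produce.

Such comparisons have been made for other families, following Goemans [14]. Examples are intersection cuts [2], aggregation cuts [4] and sparse cuts [8, 9]. The closest work is that of Dey, Molinaro and Wang [9], who bound the loss from sparse cuts in covering problems by a chromatic number. When $m$ rows share a variable and are combined $k$ at a time, their bound is $\lceil m/k\rceil$. We are not aware of an earlier bound for these sets that tends to one with $k$, uniformly in $m$.

We now fix the notation. We study sets of the form

$$X=\{(x,y)\in R^d_+\times Z^m_+ \;:\; f_i(x)+B_iy_i\ge\pi_i,\ \ i=1,\dots,m\},\tag{1}$$

where $B_i>0$ and each $f_i$ is non-decreasing. Let $X_I$ be the set obtained by keeping only the rows $i\in I$, and let

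$$R_k=\bigcap_{|I|\le k}conv(X_I).$$

The *gap* of a relaxation $R$ of $X$ is the least $\alpha$ such that

$$\inf_X\,(px+cy)\le\alpha\,\inf_R\,(px+cy)\qquad\text{for all } p,c\ge0 .$$

When the $f_i$ are linear, $conv(X)$ is a polyhedron whose recession cone is the non-negative orthant. For $R$ inside this orthant, the gap is then the least $\alpha$ with $\alpha R\subseteq conv(X)$ (see [14]).

The *mixing set* is the special case

$$Q=\{(s,y)\in R_+\times Z_+^m\;:\;s+By_i\ge\pi_i,\ \ i=1,\dots,m\}.$$

Let $\tau_i=\lceil\pi_i/B\rceil$ and $\gamma_i=\pi_i-(\tau_i-1)B$. For indices $i_1,\dots,i_n$ in non-decreasing order of $\gamma$, and with $\gamma_{i_0}=0$, the *mixing inequalities with $n$ terms* are

$$s\ge\sum_{l=1}^n(\gamma_{i_l}-\gamma_{i_{l-1}})(\tau_{i_l}-y_{i_l}),\tag{2}$$

$$s\ge\sum_{l=1}^n(\gamma_{i_l}-\gamma_{i_{l-1}})(\tau_{i_l}-y_{i_l})+(B-\gamma_{i_n})(\tau_{i_1}-y_{i_1}-1).\tag{3}$$

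For $n=1$ these are the MIR inequality and the base inequality. By [15, Theorem 4.5], inequalities (2) and (3) together with $s\ge0$ describe the convex hull of the mixing set in which the $y_i$ are integers of arbitrary sign. As we recall in Section 2, it follows that $R_k$ is described by non-negativity and the mixing inequalities with at most $k$ terms.

**Example 1.1** *Minimize $s+y_1+y_2+y_3$ over $Q$ with $B=10$ and $\pi=(1,2,3)$. The MIR inequalities give the bound $13/6$, attained at $s=1$, $y=(0,1/2,2/3)$. The inequalities with at most two terms give $8/3$, attained at $s=5/3$, $y=(0,1/3,2/3)$. The three-term inequality is $s+y_1+y_2+y_3\ge3$, and it gives the optimal value.*

The paper proceeds as follows. In Section 2 we bound the gap of $R_k$ for the mixing set by an explicit constant $\rho_k$, and in Section 3 we apply this bound to covering and lot-sizing problems. In Section 4 we show that $\rho_k$ is exact, and that no relaxation of comparable size in the original variables improves on it.

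Section 5 treats unequal capacities and non-linear $f_i$. In Section 6 we consider linear $f_i$ in $d$ variables, and determine the rate at which the gap tends to one for every $d\ge5$, up to logarithmic factors. For $d=2,3,4$ our bounds do not meet.

## 2 A Rounding Procedure.

In this section $X=Q$. For $y\in R^m$ and $u\in[0,1)$, define

$$S_I(y,u)=\max\Big\{0,\ \max_{i\in I}\big(\pi_i-B\lfloor y_i+u\rfloor\big)\Big\},\qquad L_I(y)=\int_0^1S_I(y,u)\,du .$$

We omit the subscript when $I$ contains all rows. Note that $S_I(y,u)$ is non-increasing in $u$.

The first lemma restates the known convex hull in the form of a Lovász extension (compare [16, 18, 20]).

**Lemma 2.1** *We have $conv(Q_I)=\{(s,y):y\ge0,\ s\ge L_I(y)\}$. Moreover, $s\ge L_I(y)$ holds if and only if $(s,y)$ satisfies $s\ge0$ and the inequalities (2) and (3) for all subsets of $I$.*

**Proof.** Scale so that $B=1$, and let $h(r)=\max_{i\in I}(\lceil\pi_i-r\rceil-y_i)$. For $r\ge0$ we have $S_I(y,u)>r$ exactly when $u<h(r)$. Since $h(r+1)=h(r)-1$,

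$$L_I(y)=\int_0^\infty\min\{1,h(r)^+\}\,dr=\int_0^1h(r)^+\,dr .$$

Thus $L_I$ is convex. For integer $y$ it equals the least feasible value of $s$, so $s\ge L_I(y)$ is valid, with or without the restriction $y\ge0$.

Conversely, $(L_I(y),y)$ is the average over $u$ of the feasible points $(S_I(y,u),\lfloor y+u\rfloor)$, and these are non-negative when $y\ge0$. This identifies both convex hulls. The last claim now follows from the theorem of [15] quoted above. ∎

**Lemma 2.2** *If $(s,y)\in R_k$ and $0=u_0\le u_1\le\dots\le u_k<1$, then*

$$s\ge\sum_{l=1}^k(u_l-u_{l-1})\,S(y,u_l).$$

**Proof.** For each $l$ with $S(y,u_l)>0$, put into $I$ one row that attains the maximum. Then $|I|\le k$, and $S_I(y,u)\ge S(y,u_l)$ for $u\le u_l$. Now use $s\ge L_I(y)$. ∎

We will average this inequality over a suitable family of sequences $u_1,\dots,u_k$. Fix $\lambda>0$, let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and define

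$$w(x)=\sum_{n\ge0}\lambda^n\Pr(U_1+\dots+U_n\le x).$$

The series converges because its terms are at most $(\lambda x)^n/n!$ for $x\ge 0$. The function $w$ vanishes for $x<0$ and has $w(0)=1$. On $[0,\infty)$ it is continuous and strictly increasing. Conditioning on $U_1$ gives $w(x)=1+\lambda\int_{x-1}^xw$ for $x\ge0$, and hence

$$w'(x)=\lambda\,\big(w(x)-w(x-1)\big)\qquad\text{for }x>0,\ x\ne1.\tag{4}$$

Throughout Sections 2 and 4 we write

$$W=w(k),\qquad\mu=\frac W{W-1},\qquad t(x)=\frac{w(x)}W .$$

**Theorem 2.3** *Let $(s,y)\in R_k$, and put $y_i'=\lfloor y_i\rfloor+\min\{1,\mu(y_i-\lfloor y_i\rfloor)\}$. Then $(\lambda\mu s,y')\in conv(Q)$. In particular, $(\lambda\mu s,\mu y)\in conv(Q)$.*

**Proof.** For $\xi\in[0,1)$, apply Lemma 2.2 with $u_l=t(\xi+l-1)$. Note that $u_0=t(\xi-1)=0$. Integrating over $\xi$ and using (4), we obtain

$$s\ \ge\ \int_0^k\big(t(x)-t(x-1)\big)S(y,t(x))\,dx\ =\ \frac1\lambda\int_0^kS(y,t(x))\,t'(x)\,dx\ =\ \frac1\lambda\int_{1/W}^1S(y,u)\,du .$$

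Now choose $u$ uniformly from $[1/W,1)$, an interval of length $1/\mu$. The point $(S(y,u),\lfloor y+u\rfloor)$ belongs to $Q$. Its first coordinate has mean at most $\lambda\mu s$, and its remaining coordinates have mean $y'$. Finally, $y'\le\mu y$ because $y\ge0$. ∎

We denote by $\rho_k$ the value of $\mu$ for $\lambda=1$. By Theorem 2.3, **the gap of $R_k$ is at most $\rho_k$.**

For $\lambda=1$, $w$ is the classical renewal function of the uniform distribution [13]: $w(k)$ is the expected number of terms needed for $U_1+U_2+\cdots$ to exceed $k$. Solving (4) on successive unit intervals gives

$$\rho_k=\frac{w(k)}{w(k)-1},\qquad w(k)=\sum_{j=0}^{k-1}\frac{(j-k)^j}{j!}\,e^{k-j}.$$

By Wald's identity $2k<w(k)\le2k+2$, so that $1+\frac1{2k+1}\le\rho_k<1+\frac1{2k-1}$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\rho_k$ | 1.582 | 1.272 | 1.176 | 1.130 | 1.103 | 1.051 |

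Table 1: The constants $\rho_k$.

For $k=1$ the procedure is the familiar rounding with a random threshold, as used for prize-collecting problems [22]. The same constant $1/w(1)=1/e$ occurs in minimax-regret pricing [3].

**Remark 2.4** *The slow rate $1/k$ comes from scaling $s$ and $y$ by the same factor. Since $W\ge1+\lambda+\dots+\lambda^k$, the choice $\lambda=2$ roughly doubles $s$ and multiplies $y$ by at most $1+1/(2^{k+1}-2)$. The choice $\lambda=1/2$ does the same with the roles of $s$ and $y$ exchanged.*

## 3 Examples.

The factor in Theorem 2.3 does not depend on the data. It can therefore be applied to many mixing sets at once, even when they share variables.

### 3.1 Covering Programs.

Let $P=\{x\in R^n_+:Ax\ge b\}$ with $b\ge0$, and let $c\ge0$. Suppose we are given any collection of systems of base inequalities

$$f(x)+Bg_i(x)\ge\pi_i,\qquad i=1,\dots,m,$$

where $f$ and the $g_i$ are linear forms with non-negative coefficients. All the data may vary from one system to another. Let $z_k$ be the infimum of $cx$ over $P$ subject to the mixing inequalities with at most $k$ terms from every system. Let $z_\infty$ be the value with no limit on the number of terms.

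**Corollary 3.1** $z_\infty\le\rho_kz_k$.

**Proof.** If $x$ is feasible for the first problem, then $\rho_kx\in P$. By Theorem 2.3, $\rho_kx$ satisfies all mixing inequalities of each system. ∎

### 3.2 Production Planning.

Constant capacity lot-sizing with Wagner-Whitin costs [21] can be written as the minimization of holding and setup costs over

$$\{(s,y)\in R^n_+\times\{0,1\}^n\;:\;s_{j-1}+C(y_j+\dots+y_l)\ge d_j+\dots+d_l,\ \ 1\le j\le l\le n\}.$$

Here the initial stock $s_0$ is a variable. The rows with a fixed $j$ form a mixing set in $s_{j-1}$ and the sums $y_j+\dots+y_l$.

**Corollary 3.2** *For non-negative costs, the relaxation given by $s\ge0$, $0\le y\le1$ and the mixing inequalities with at most $k$ terms from these $n$ sets has gap at most $\rho_k$.*

**Proof.** Let $(s,y)$ be feasible for the relaxation, and put $\hat y_j=\min\{1,\rho_ky_j\}$. Fix $j\le l$ and let $g=y_j+\dots+y_l$. Among vectors in the unit cube with sum $g$, the concave function $\sum_i\min\{1,\rho_ky_i\}$ is smallest at a vertex. Hence

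$$\hat y_j+\dots+\hat y_l\ge\lfloor g\rfloor+\min\{1,\rho_k(g-\lfloor g\rfloor)\}.$$

By Theorem 2.3, the point $(\rho_ks,\hat y)$ satisfies all inequalities of the $n$ mixing sets.

It remains to round this point. Let $Y_j=\hat y_1+\dots+\hat y_j$, let $u$ be uniform on $[0,1)$, and use the setups $\lfloor Y_j+u\rfloor-\lfloor Y_{j-1}+u\rfloor\in\{0,1\}$. Their means are the $\hat y_j$. Their sum from $j$ to $l$ is $\lfloor\hat y_j+\dots+\hat y_l+u_j\rfloor$, where $u_j$ is the fractional part of $Y_{j-1}+u$ and is again uniform. By Lemma 2.1, the stock needed at the start of period $j$ has mean at most $\rho_ks_{j-1}$. ∎

## 4 The Strength of the Short Mixing Inequalities.

We first show that Theorem 2.3 is best possible for every $\lambda$. We then compare $R_k$ with arbitrary relaxations of the same size.

### 4.1 A Worst-Case Family.

The construction rests on the following property of $w$.

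**Lemma 4.1** *Let $x_0=-1$ and $0\le x_1<\dots<x_j\le k$ with $j\le k$. Then*

$$\sum_{l=1}^j\big(t(x_l)-t(x_{l-1})\big)\,w(k-x_l)\ \le\ V:=\frac1\lambda\int_0^kw(k-x)\,t'(x)\,dx .$$

**Proof.** Let $dw$ be the Stieltjes measure of $w$, including its unit atom at $0$. Define $G(x)=\int_{(-\infty,x]}w(k-1-z)\,dw(z)$. For $x<x'$ and $0\le x'\le k$, let

$$\begin{aligned}H(x,x')&=\big(w(x')-w(x)\big)\,w(k-x')-G(x')+G(x)\\&=\int_{(x,x']}\big(w(k-x')-w(k-1-z)\big)\,dw(z).\end{aligned}$$

The integrand is non-negative for $z\ge x'-1$ and non-positive for $z\le x'-1$. Therefore $H(x,x')\le\theta(x')$, where $\theta(x')=H(x'-1,x')$.

We claim that $\theta$ is constant on $[0,k]$. It is continuous, because the jumps of $w(x-1)w(k-x)$ and $G(x-1)$ at $x=1$ cancel. At non-integer points, (4) gives

$$\theta'(x)=w'(x)\big(w(k-x)-w(k-1-x)\big)-\big(w(x)-w(x-1)\big)w'(k-x)=0 .$$

Thus $\theta=\theta(0)=w(k)-w(k-1)>0$.

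Multiplied by $W$, the sum in the lemma equals

$$\sum_{l=1}^jH(x_{l-1},x_l)+G(x_j)\ \le\ k\theta+G(k).$$

Equality holds when $j=k$ and $x_l=\xi+l-1$, for any $\xi\in[0,1)$. Indeed, $w$ and $G$ vanish on $[-1,0)$, and $G$ is constant on $[k-1,k]$. The maximum of the sum is therefore its average over these sequences. By (4), this average is $V$. ∎

**Theorem 4.2** *Let $\alpha\le\lambda\mu$ and $\alpha'\le\mu$, with at least one inequality strict. Then there are a mixing set $Q$ and a point $(s,y)\in R_k$ with $(\alpha s,\alpha'y)\notin conv(Q)$. In particular, the supremum of the gap of $R_k$ over all mixing sets is exactly $\rho_k$.*

**Proof.** We may assume that $\alpha'\ge1$. Take $B=W$ and one row for each $x\in\{0,k/n,2k/n,\dots,k\}$, and put

$$\pi_x=w(k-x),\qquad y_x=1-t(x),\qquad s=V .$$

Since $\pi_x\le B$, row $x$ contributes $\pi_x$ to $S_I(y,u)$ if $u<t(x)$, and contributes nothing otherwise. For $I=\{x_1<\dots<x_j\}$, the value $L_I(y)$ is thus the sum in Lemma 4.1. Hence $(s,y)\in R_k$.

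The substitution $1-u=\alpha'(1-v)$ shows that $L(\alpha'y)$ is the average of $S(y,v)$ over $v\in[1-1/\alpha',1)$. As $n\to\infty$, the function $S(y,\cdot)$ converges pointwise and boundedly to the function $\sigma$ given by

$$\sigma(v)=W\ \text{ for }v<1/W,\qquad\sigma(t(x))=w(k-x)\ \text{ for }0\le x<k .$$

For $\alpha'=\mu$ the interval is $[1/W,1)$, and the average of $\sigma$ over it is $\lambda\mu V$. For $\alpha'<\mu$ the average is strictly larger, because $\sigma<W$ on $(1/W,1)$. In either case $L(\alpha'y)>\alpha V$ for large $n$, and Lemma 2.1 applies. ∎

As $\lambda$ runs through $(0,\infty)$, the factor $\mu$ takes every value in $(1,\infty)$. Theorems 2.3 and 4.2 thus give the complete trade-off between scaling $s$ and scaling $y$.

Corollary 3.2 is sharp as well. Order the rows above by increasing $\pi_x$, so that $y_x$ also increases. Take $C=B$, use $\pi$ as the cumulative demands and $y$ as the cumulative setups, and set $s_0=V$ and $s_j=B$ for $j\ge1$. This point satisfies the relaxation. For $\alpha<\rho_k$ and $n$ large, its multiple by $\alpha$ violates a mixing inequality of the first period. The coefficients of that inequality give the required costs.

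### 4.2 Relaxations of the Same Size.

For fixed $k$, the polyhedron $R_k$ is described by $O(m^k)$ inequalities. One might hope to do better with as many well chosen longer inequalities. In the original variables this is impossible in the worst case. (For a lower bound of this kind for knapsack polytopes, see [12].)

**Theorem 4.3** *For every $k$ and every $\alpha<\rho_k$ there is an $\eta>0$ with the following property. For all large $m$ there is a mixing set $Q$ with $m$ rows such that every polyhedron $P\supseteq Q$ in $R^{m+1}$ with gap at most $\alpha$ needs at least $\eta\,m^{k+1}$ inequalities.*

**Proof.** By Theorem 4.2 there are a mixing set with some number $n$ of rows, and a point $(s,y)$ in its relaxation $R_k$, such that $\alpha(s,y)$ lies outside the convex hull. Let $N=\lfloor m/n\rfloor$. Form $Q$ from $N$ copies of each row, each copy with its own integer variable, and add $m-nN$ arbitrary rows.

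Suppose that $P\supseteq Q$ is described by fewer than $N^{k+1}$ inequalities. Their coefficients are non-negative, since they are valid for $Q$. Select one copy of each of the $n$ rows, uniformly and independently. Consider an inequality that involves more than $k$ of the variables $y_i$. The probability that all of these variables are selected is at most $N^{-(k+1)}$. We can therefore fix a selection for which this happens to no inequality of $P$.

Give $s$ and the selected variables their values from $(s,y)$, and make all other variables very large. Every inequality that involves an unselected variable then holds. Every other inequality involves a set $I$ of at most $k$ selected variables. It is valid for $Q_I$, because a point of $Q_I$ can be moved into $Q$ by increasing variables outside $I$. So it holds as well.

The new point thus lies in $P$, while its multiple by $\alpha$ is not in $conv(Q)$. The gap of $P$ exceeds $\alpha$. ∎

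Consequently, for every real $\theta\ge1$, the best worst-case gap attainable with $O(m^\theta)$ inequalities in the original variables is exactly $\rho_{\lfloor\theta\rfloor}$. The restriction to the original variables is necessary, since $conv(Q)$ has a compact extended formulation [20].

## 5 Variations.

We now return to the general set (1). With unequal capacities Lemma 2.1 fails, and optimization is NP-hard even for one continuous variable [11]. Nevertheless, a bounded number of rows at a time still gives a good bound.

Let

$$\varphi_i(x)=\max\{0,\lceil(\pi_i-f_i(x))/B_i\rceil\}$$

be the least feasible value of $y_i$. This function is non-increasing. We write $|x|$ for the $\ell_1$-norm and $\mathbf 1$ for the all-ones vector.

When bounding a gap we may assume that $p>0$, by perturbing $p$ and passing to the limit. After rescaling the variables we may then assume that $p=\mathbf 1$. The optimal value is

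$$z=\inf_{x\ge0}\Big(|x|+\sum_ic_i\varphi_i(x)\Big).$$

**Theorem 5.1** *Let the $f_i$ be arbitrary non-decreasing functions on $R^d_+$, and let $N\ge1$ be an integer. If $k\ge\binom{N+d-1}d$, then the gap of $R_k$ is at most $1+d/N$. In particular, for $d=1$ it is at most $1+1/k$.*

**Proof.** Let $(\bar x,\bar y)\in R_k$, assume $z>0$, and put $h=z/(N+d)$. Consider the linear program that minimizes $\hat c\bar y$ over $\hat c\ge0$ subject to

$$\sum_i\hat c_i\,\varphi_i\big(h(j+\mathbf 1)\big)\ \ge\ h(N-|j|)\qquad\text{for all }j\in Z^d_+\text{ with }|j|<N .$$

The vector $c$ is feasible, because $z-|h(j+\mathbf 1)|=h(N-|j|)$. There are $\binom{N+d-1}d$ constraints, so a basic optimal solution $\hat c$ has a support $I$ with $|I|\le k$.

We claim that $|x|+\hat cy\ge Nh$ is valid for $X_I$. Let $j=\lfloor x/h\rfloor$, so that $|x|\ge h|j|$. If $|j|\ge N$ there is nothing to prove. Otherwise $x\le h(j+\mathbf 1)$, and hence $\hat cy\ge h(N-|j|)$.

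It follows that $|\bar x|+c\bar y\ge|\bar x|+\hat c\bar y\ge zN/(N+d)$. ∎

For $d=1$, Theorems 4.2 and 5.1 place the worst gap between $1+1/(2k+1)$ and $1+1/k$. Thus arbitrary capacities and non-linear $f_i$ change the loss by a factor of at most about two.

For linear $f_i$ there is also a bound that does not depend on $d$. It uses the threshold rounding mentioned in Section 2.

**Lemma 5.2** *If $f_i(x)=a_ix$ with $a_i\ge0$ for all $i$, then the gap of $R_1$ is at most $e/(e-1)$.*

**Proof.** Let $(\bar x,\bar y)\in R_1$, and let $U$ be uniform on $(0,1]$. For each $i$, the point $(\bar x,\bar y)$ is the mean of a random point $(x,y)\in X_{\{i\}}$. By Markov's inequality, for every $\gamma>0$,

$$\Pr(a_ix\ge\gamma)\le\min\{1,a_i\bar x/\gamma\}=\Pr(a_i\bar x/U\ge\gamma).$$

Since $\varphi_i$ is a non-increasing function of $a_ix$, this gives $E\varphi_i(\bar x/U)\le E\varphi_i(x)\le\bar y_i$.

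Now condition on $U\ge1/e$. The feasible point $(\bar x/U,\varphi(\bar x/U))$ then has mean at most $\frac e{e-1}(\bar x,\bar y)$. ∎

## 6 Mixing Constraints with Different Continuous Parts.

When the $f_i$ differ, Günlük and Pochet replace them by a common upper bound, possibly after scaling. They also strengthen the resulting cut when some of the rows are independent [15, Sections 5 and 6]. Any such cut that uses only $k$ base inequalities is valid for $R_k$. We now determine how much can be expected from these and all other $k$-row cuts.

Let $\rho(k,d)$ be the supremum of the gap of $R_k$ over all sets (1) with $d$ continuous variables and $f_i(x)=a_ix$, $a_i\ge0$. The number of rows and the capacities are arbitrary. Theorem 5.1 gives $\rho(k,d)=1+O(k^{-1/d})$ for fixed $d$, but this is not the right exponent.

**Theorem 6.1** *For $d\ge2$ and $k\ge1$,*

$$\rho(k,d)\ \ge\ 1+\frac{(2k)^{-2/(d-1)}}{5(d-1)},$$

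*even if all capacities are equal. For every $d\ge5$ there is a constant $C_d$ such that, for $k\ge2$,*

$$\rho(k,d)\ \le\ 1+C_d\,k^{-2/(d-1)}\log^2k .$$

**Proof.** The upper bound is proved in Appendix 1. For the lower bound, let $n=d-1$, $q=\lfloor(2k)^{1/n}\rfloor$ and $B=nq^2+1$. We call the continuous variables $x_1,\dots,x_n$ and $r$, and write $\|\cdot\|$ for the Euclidean norm. Take the rows

$$\begin{aligned}x_j+By_{jl}&\ge l&&\text{for }1\le j\le n,\ 1\le l\le q,\\ r+2vx+By_v&\ge2q|v|-\|v\|^2+1&&\text{for }v\in\{0,\dots,q\}^n,\end{aligned}$$

and the objective

$$r+2q\sum_jx_j+\sum_{j,l}(2l-1)\,y_{jl}+(2nq^2+1)\sum_vy_v .$$

With $u=q\mathbf 1-x$ and $y_v=0$, row $v$ reads

$$r\ge\|u\|^2+1-\|u-v\|^2.\tag{5}$$

We first show that every feasible point costs at least $2nq^2+1$. We may assume that all $y_v$ are zero. Let $\tilde x_j=\min\{q,\lfloor x_j\rfloor\}$ and $v=q\mathbf 1-\tilde x$. Since $y_{jl}\ge1$ for $l>\tilde x_j$, row $v$ shows that the cost is at least

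$$1+\sum_j\Big(2qx_j+q^2-\tilde x_j^2+2v_j(q-x_j)-v_j^2\Big).$$

For fixed $\tilde x$, each summand is non-decreasing in $x_j$, and it equals $2q^2$ at $x_j=\tilde x_j$. This proves the claim.

Next choose $u$ uniformly from $\{0,\dots,q\}^n$. Put $x=q\mathbf 1-u$ and $r=\|u\|^2$. Let $y_{jl}=1$ exactly when $x_j<l$, and let all other integer variables be zero. This point costs $2nq^2$. By (5), the only row that it violates is row $v=u$, and increasing $r$ by one repairs the violation.

Let $I$ be any set of at most $k$ rows. A repair is needed for $X_I$ with probability at most $k/(q+1)^n\le1/2$. Hence the mean of the random point, with $r$ increased by $1/2$, belongs to $conv(X_I)$ for every such $I$. It costs $2nq^2+1/2$, so the gap is at least $1+1/(4nq^2+1)$. The bound follows from $1\le q^2\le(2k)^{2/n}$. ∎

For fixed $d\ge5$, a gap of $1+\epsilon$ can therefore be guaranteed with $\epsilon^{-(d-1)/2}$ rows per cut, up to logarithmic factors, and not with fewer. This is also the number of facets needed to approximate a $d$-dimensional convex body within $\epsilon$, and the proof of the upper bound relies on that fact.

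## 7 Conclusion.

We have measured what is gained by combining more base inequalities, for covering systems with non-negative integer variables and non-negative costs. For the mixing set the answer is exact. Three terms already bring the ratio below 1.18 and ten terms to about 1.05, however many rows there are. With several continuous variables the picture changes: the number of rows needed for a given accuracy is still independent of $m$, but its exponent grows linearly with $d$.

Two questions are left unanswered. For one continuous variable and unequal capacities, we do not know whether the worst gap is still $\rho_k$ when $k\ge2$. For $d=2,3,4$ we have the lower bounds of Theorems 4.2 and 6.1, and upper bounds of order $k^{-1/2}$ up to logarithms, since $\rho(k,d)\le\rho(k,5)$. The exponent in these three dimensions remains to be found.

## References

[1] A. Atamtürk, G.L. Nemhauser and M.W.P. Savelsbergh, "The Mixed Vertex Packing Problem", *Mathematical Programming* 89 (2000), 35-53.

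[2] G. Averkov, A. Basu and J. Paat, "Approximation of Corner Polyhedra with Families of Intersection Cuts", *SIAM Journal on Optimization* 28 (2018), 904-929.

[3] D. Bergemann and K.H. Schlag, "Pricing without Priors", *Journal of the European Economic Association* 6 (2008), 560-569.

[4] M. Bodur, A. Del Pia, S.S. Dey, M. Molinaro and S. Pokutta, "Aggregation-Based Cutting-Planes for Packing and Covering Integer Programs", *Mathematical Programming* 171 (2018), 331-359.

[5] E.M. Bronshtein and L.D. Ivanov, "The Approximation of Convex Sets by Polyhedra", *Siberian Mathematical Journal* 16 (1975), 852-853.

[6] S. Dash and O. Günlük, "On Mixing Inequalities: Rank, Closure, and Cutting-Plane Proofs", *SIAM Journal on Optimization* 20 (2009), 1090-1109.

[7] S.S. Dey, "A Note on the Split Rank of Intersection Cuts", *Mathematical Programming* 130 (2011), 107-124.

[8] S.S. Dey, M. Molinaro and Q. Wang, "Approximating Polyhedra with Sparse Inequalities", *Mathematical Programming* 154 (2015), 329-352.

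[9] S.S. Dey, M. Molinaro and Q. Wang, "Analysis of Sparse Cutting Planes for Sparse MILPs with Applications to Stochastic MILPs", *Mathematics of Operations Research* 43 (2018), 304-332.

[10] R.M. Dudley, "Metric Entropy of Some Classes of Sets with Differentiable Boundaries", *Journal of Approximation Theory* 10 (1974), 227-236.

[11] F. Eisenbrand and T. Rothvoß, "New Hardness Results for Diophantine Approximation", *Proceedings of APPROX* (2009), 98-110.

[12] Y. Faenza and L. Sanità, "On the Existence of Compact ε-Approximated Formulations for Knapsack in the Original Space", *Operations Research Letters* 43 (2015), 339-342.

[13] W. Feller, *An Introduction to Probability Theory and Its Applications*, Volume II, Wiley, New York, (1971).

[14] M.X. Goemans, "Worst-Case Comparison of Valid Inequalities for the TSP", *Mathematical Programming* 69 (1995), 335-349.

[15] O. Günlük and Y. Pochet, "Mixing Mixed-Integer Inequalities", CORE Discussion Paper 9811 (1998), whose numbering we follow; *Mathematical Programming* 90 (2001), 429-457.

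[16] F. Kılınç-Karzan, S. Küçükyavuz and D. Lee, "Joint Chance-Constrained Programs and the Intersection of Mixing Sets through a Submodularity Lens", *Mathematical Programming* 195 (2022), 283-326.

[17] M. Langberg and L.J. Schulman, "Universal ε-Approximators for Integrals", *Proceedings of SODA* (2010), 598-607.

[18] L. Lovász, "Submodular Functions and Convexity", in *Mathematical Programming: The State of the Art*, Springer, (1983), 235-257.

[19] J. Luedtke, S. Ahmed and G.L. Nemhauser, "An Integer Programming Approach for Linear Programs with Probabilistic Constraints", *Mathematical Programming* 122 (2010), 247-272.

[20] A.J. Miller and L.A. Wolsey, "Tight Formulations for Some Simple Mixed Integer Programs and Convex Objective Integer Programs", *Mathematical Programming* 98 (2003), 73-88.

[21] Y. Pochet and L.A. Wolsey, "Polyhedra for Lot Sizing with Wagner-Whitin Costs", *Mathematical Programming* 67 (1994), 297-323.

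[22] D.P. Williamson and D.B. Shmoys, *The Design of Approximation Algorithms*, Cambridge University Press, (2011).

## Appendix 1: Proof of the Upper Bound in Theorem 6.1

Fix $d\ge5$ and put $\beta=2/(d-1)\le1/2$. All implied constants depend only on $d$, and distances are measured in the $\ell_1$-norm. We use two classical facts about a non-empty compact convex set $K\subseteq[0,5]^d$ and a number $0<r\le2d$.

* (Dudley [10].) There are $O(r^{-1/\beta})$ closed half-spaces containing $K$ such that every point of their intersection is within distance $r$ of $K$.
* (Bronshtein and Ivanov [5].) There are $O(r^{-1/\beta})$ points of $K$ such that every point of $K$ is within distance $r$ of their convex hull.

Let $(\bar x,\bar y)\in R_k$, and consider the objective $|x|+cy$ with optimal value $z$. A row with $a_i=0$ contributes no more to $z$ than to $c\bar y$, so such rows can be deleted. If $|\bar x|+c\bar y=0$, then $z=0$ by Lemma 5.2. Otherwise we rescale the objective, the variables and the rows so that

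$$|\bar x|+c\bar y=1\qquad\text{and}\qquad a_i\mathbf 1=1\ \text{ for all }i .$$

By Lemma 5.2, $z<2$. Write $\sigma_i(x)=\pi_i-a_ix$, and note that $\sigma_i(x+r\mathbf 1)=\sigma_i(x)-r$.

Let $\epsilon=2^{-\ell}$ with $\ell\ge1$ an integer, and let $T=\epsilon^{-1/\beta}$. We show that

$$z\le1+O(\epsilon\sqrt\ell)\qquad\text{whenever }k\ge C\,T\ell^2,\tag{6}$$

for a suitable constant $C$. Taking $\ell$ as large as possible then gives $z\le1+O(k^{-\beta}(\log k)^{2\beta+1/2})$, which implies the theorem. Bounded values of $k$ are covered by Lemma 5.2.

To prove (6) we construct one valid inequality with few terms. Rows with a small value of $\bar y_i$ are replaced by a geometric penalty. The other rows are sampled according to their importance, in the spirit of [17].

**Step 1: A penalty for the rows with small $\bar y_i$.** Let $n_i=\lceil\epsilon/B_i\rceil$. If $\sigma_i(x)>\epsilon$, then row $i$ forces $y_i\ge n_i$. For $t\ge2$ define

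$$J_t=\{i:\bar y_i\le n_i/t\},\qquad K_t=\{x\in[0,2]^d:\sigma_i(x)\le\epsilon\text{ for all }i\in J_t\}.$$

If $\pi_i>\epsilon$, then $a_ix\ge(\pi_i-\epsilon)(1-y_i/n_i)$ is valid for $X_{\{i\}}$. Hence $2\bar x\in K_t$. Let $D_t(x)$ be the distance from $x$ to $K_t$. It is at most $2d$ on $[0,2]^d$.

Apply Dudley's theorem to $K_t$. By linear programming duality, each of the half-spaces is implied by at most $d$ of the constraints that define $K_t$. So for $0<r\le2d$ there is a set $J(r)\subseteq J_t$ of size $O(r^{-1/\beta})$ with the following property: every $x\in[0,2]^d$ with $D_t(x)>r$ has $\sigma_i(x)>\epsilon$ for some $i\in J(r)$.

Let $r_j=2^jt^{-\beta}$, for those $j\ge0$ with $r_j<2d$, and define the linear form

$$hy=\sum_j2r_j\sum_{i\in J(r_j)}y_i/n_i .$$

If $r_j<D_t(x)\le2r_j$ and $(x,y)$ satisfies the rows in $J(r_j)$, then $hy\ge2r_j$. Therefore

$$D_t(x)\le t^{-\beta}+hy\tag{7}$$

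for all $(x,y)\in X_{supp(h)}$ with $x\in[0,2]^d$. Since $|J(r_j)|=O(t\,4^{-j})$, there is a constant $C_1$ such that

$$|supp(h)|\le C_1t,\qquad t^{-\beta}+h\bar y\le C_1t^{-\beta}.$$

**Step 2: The choice of $t$.** Let $Y(t)=\sum_{i\in J_t}c_i\bar y_i$. From now on, $t$ is the least number in $\{2,4,8,\dots\}$ for which $Y(t)\ge C_1t^{-\beta}$ or $t\ge T$. Then $t<2T$, and

$$t^{-\beta}+h\bar y\le Y(t)+C_1\epsilon.\tag{8}$$

Let $G$ be the set of rows outside $J_t$. For $\tau=2,4,\dots,t/2$, the rows of $J_\tau\setminus J_{2\tau}$ satisfy $\sum c_in_i\le2\tau Y(\tau)\le2C_1\tau^{1-\beta}$. The rows outside $J_2$ satisfy $\sum c_in_i\le2$. Hence

$$\sum_{i\in G}c_in_i=O(T^{1-\beta})=O(\epsilon T).\tag{9}$$

Put $\Phi(x)=\sum_{i\in G}c_i\varphi_i(x)$. Let $x\in[0,2]^d$ and $u\ge x$, and let $x'$ be a point of $K_t$ nearest to $x$. At the point $\max\{u,x'\}+\epsilon\mathbf 1$, with the maximum taken coordinatewise, $\varphi_i$ vanishes for every $i\in J_t$. Thus

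$$z\le|u|+\Phi(u)+D_t(x)+d\epsilon.\tag{10}$$

**Step 3: Grouping the remaining rows by depth.** Let $\Gamma=\epsilon Z^d\cap[0,2]^d$. For $x\in\Gamma$, let $s(x)$ minimize $\Phi(x+s\mathbf 1)+2ds$ over $s\in\epsilon Z_+$. Put $x^*=x+s(x)\mathbf 1$ and $\Omega=\{x^*:x\in\Gamma\}$. By minimality,

$$\Phi(x)-\Phi(x^*)\ge2d\,s(x)\qquad\text{for }x\in\Gamma,\tag{11}$$

$$\Phi(u)-\Phi(u+r\mathbf 1)\le2dr\qquad\text{for }u\in\Omega,\ r\in\epsilon Z_+.\tag{12}$$

Since $z<2$, we have $\Phi(x+2\cdot\mathbf 1)\le2$. Comparing with $s=2$ shows that $s(x)\le3$ and $\Phi(x^*)\le4d+2$. In particular, $\Omega\subseteq[0,5]^d$.

Define the depth of a row $i\in G$ as $\delta_i=\max_{u\in\Omega}\sigma_i(u)$. We partition $G$ into the classes

$$G_0=\{i:\delta_i\le\epsilon\},\qquad G_r=\{i:r<\delta_i\le2r\}\ \text{ for }r=\epsilon,2\epsilon,\dots,\tfrac12,\qquad G_1=\{i:\delta_i>1\}.$$

For $u\in\Omega$, inequality (12) and the bound on $\Phi(u)$ give

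$$\sum_{i\in G_0}c_i\varphi_i(u)\le2d\epsilon,\qquad\sum_{i\in G_r}c_i\varphi_i(u)\le5dr\quad\text{for }r=\epsilon,2\epsilon,\dots,1.\tag{13}$$

For $i\in G\setminus G_0$, let $b_i=\lceil\delta_i/B_i\rceil$ be the maximum of $\varphi_i$ on $\Omega$. Apply the theorem of Bronshtein and Ivanov to $conv(\Omega)$, followed by Carathéodory's theorem. This gives a set $V_r\subseteq\Omega$ of size $O(r^{-1/\beta})$ such that every point of $\Omega$ is within distance $r/2$ of $conv(V_r)$.

Each $i\in G_r$ then has some $v\in V_r$ with $\sigma_i(v)\ge\delta_i-r/2\ge\delta_i/2$, and so $\varphi_i(v)\ge b_i/2$. Summing (13) over $V_r$, we obtain

$$\sum_{i\in G_r}c_ib_i=O(r^{1-1/\beta}).\tag{14}$$

**Step 4: Sampling.** Let $M=\ln(4|\Gamma|/\epsilon)=O(\ell)$. For $i\in G$, let $q_i$ be the largest number such that

$$q_in_i\le\frac\epsilon M\qquad\text{and, if }i\in G_r\text{ with }r>0,\qquad q_ib_i\le\frac{\epsilon^2}{Mr}.$$

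Let the $N_i$ be independent Poisson variables with means $c_i/q_i$. Put $c_i'=q_iN_i$ for $i\in G$, put $c_i'=0$ otherwise, and let $\Phi'=\sum_ic_i'\varphi_i$. By (9) and (14),

$$E\sum_iN_i\ \le\ O(MT)+\sum_rO\big(M\epsilon^{-2}r^{2-1/\beta}\big)\ =\ O(T\ell^2).$$

The last step uses $r\ge\epsilon$ and $1/\beta\ge2$. Let $\Lambda=O(T\ell^2)$ be an upper bound on this mean, with $\Lambda\ge2/\epsilon$. By Chebyshev's inequality, $c'$ has more than $2\Lambda$ non-zero entries with probability at most $\epsilon/2$.

For any numbers $\psi_i\ge0$, the Poisson moment generating function and the inequality $e^{-a}\le1-a+a^2/2$ for $a\ge0$ give

$$\Pr\Big(\sum_{i\in G}c_i'\psi_i<\sum_{i\in G}c_i\psi_i-\Delta\Big)\le e^{-\Delta^2/(2\nu)},\qquad\text{where }\nu=\sum_{i\in G}c_iq_i\psi_i^2.\tag{15}$$

We apply this twice.

First let $u\in\Omega$. Take $\psi_i=\varphi_i(u)$ outside $G_0$ and $\psi_i=0$ on $G_0$. By (13), $\nu\le5d(\ell+1)\epsilon^2/M$. So, except with probability $e^{-M}$,

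$$\Phi'(u)\ge\Phi(u)-2d\epsilon-\epsilon\sqrt{10d(\ell+1)}.\tag{16}$$

Next let $x\in\Gamma$ with $s=s(x)>0$, and take $\psi_i=\varphi_i(x)-\varphi_i(x^*)$. Then $\psi_i\le\lceil s/B_i\rceil\le(s/\epsilon)n_i$, so that $q_i\psi_i\le s/M$. Let $\omega=\sum_{i\in G}c_i\psi_i$. We have $\omega\ge2ds$ by (11), and $\nu\le\omega s/M$. With $\Delta=\omega/2$, the exponent $\Delta^2/(2\nu)$ in (15) is at least $dM/4\ge M$. So, except with probability $e^{-M}$,

$$\Phi'(x)-\Phi'(x^*)\ge d\,s(x).\tag{17}$$

This also holds trivially when $s(x)=0$.

Since $2|\Gamma|e^{-M}=\epsilon/2$, with probability at least $1-\epsilon$ all the inequalities (16) and (17) hold and $|supp(c')|\le2\Lambda$. Moreover, $E\,c'\bar y=\sum_{i\in G}c_i\bar y_i\le1$. We can therefore fix an outcome with these properties for which

$$c'\bar y\ \le\ \frac1{1-\epsilon}\sum_{i\in G}c_i\bar y_i\ \le\ \sum_{i\in G}c_i\bar y_i+2\epsilon.\tag{18}$$

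**Step 5: The cut.** Let $I=supp(h)\cup supp(c')$, so that $|I|=O(T\ell^2)$. For $x\in\Gamma$, inequalities (17), (16) and (10), in this order, give

$$|x|+\Phi'(x)\ \ge\ |x^*|+\Phi'(x^*)\ \ge\ |x^*|+\Phi(x^*)-O(\epsilon\sqrt\ell)\ \ge\ z-D_t(x)-O(\epsilon\sqrt\ell).$$

Together with (7), this shows that

$$|x|+c'y+hy+t^{-\beta}\ \ge\ z-O(\epsilon\sqrt\ell)\tag{19}$$

for all $(x,y)\in X_I$ with $x\in\Gamma$.

Any other point of $X_I$ with $x\in[0,2]^d$ can be rounded up to $\Gamma$. It stays in $X_I$, and $|x|$ grows by at most $d\epsilon$. If $x\notin[0,2]^d$, then $|x|>2>z$. Hence (19), with a larger implied constant, is valid for all of $X_I$.

If $k\ge|I|$, then (19) holds at $(\bar x,\bar y)$. Using (8) and (18), we conclude that

$$z\ \le\ |\bar x|+\sum_{i\in G}c_i\bar y_i+Y(t)+O(\epsilon\sqrt\ell)\ =\ 1+O(\epsilon\sqrt\ell),$$

which is (6). ∎
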